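# How Many Policies Does It Take to Beat Behavior Cloning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive imitation learning can need a factor of the horizon $H$ fewer state-wise expert labels than Behavior Cloning (BC), as Li and Zhang showed with their algorithm Stagger. Stagger draws a new policy from the class at every step, whereas practical systems deploy one model or a small ensemble. We determine how the label complexity depends on the number $K$ of deployed policies. Consider a realizable class of size $B$ and a target per-step error $\alpha$. Up to powers of $\ln(H/\alpha)$, we prove the following.

(1) For deterministic experts and odd $K$, the minimax number of labels is $\big(1/\alpha+(H/\alpha)^{2/(K+1)}\big)\ln B$. Thus no learner that returns a single policy from the class beats BC in the worst case. A majority of three recovers the full advantage of interaction once $\alpha\le 1/H$.

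(2) For stochastic experts and fixed $\alpha$, the minimax number is $(1+H/K^2)\ln B$. About $\sqrt H$ policies are necessary and sufficient to remove the horizon.

The lower bounds allow known dynamics, offline demonstrations, queries at arbitrary states, and any history-dependent rule for combining the members' outputs. The case $K=1$ answers Li and Zhang's question on first-step mixing.

## 1 Introduction

Imitation learning trains a sequential decision maker from an expert's actions. Behavior Cloning fits a policy to recorded expert trajectories. Interactive methods such as DAgger [RGB11] instead ask the expert to label states that the learner visits.

When cost is counted in trajectories, BC is minimax optimal even among interactive methods [FBM24]. Li and Zhang [LZ25] showed that counting labeled states changes the comparison. For a deterministic expert in a class of size $B$, Stagger reaches per-step error $\alpha$ with $O(\ln B/\alpha)$ labels, while BC uses $O(H\ln B/\alpha)$.

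The two methods differ in a second way. BC returns one policy from the class, whereas an episode of Stagger uses $H$ independently sampled policies. Implementations, including the experiments of [LZ25], usually run one network or a small ensemble [LZ24, MDK19]. Li and Zhang leave open what state-wise annotation achieves when a single policy is sampled per episode [LZ25, Appendix A]. We ask the more general question:

> *How much of the advantage of interaction survives when only $K$ policies can be deployed?*

We give matching upper and lower bounds. In the table, powers of $\ln(H/\alpha)$ are suppressed, and $K$ is odd in the deterministic column.

| Learner and output | Deterministic expert | Stochastic expert, $\alpha$ fixed |
|---|---|---|
| Offline, any output | $(H/\alpha)\ln B$ | $H\ln B$ |
| **Interactive, one policy** | $(H/\alpha)\ln B$ | $H\ln B$ |
| **Interactive, $K$ policies** | $\big(1/\alpha+(H/\alpha)^{2/(K+1)}\big)\ln B$ | $(1+H/K^2)\ln B$ |
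| Interactive, any output | $(1/\alpha)\ln B$ | $\ln B$ |

Our contributions are as follows.

1. **Interaction alone does not beat BC.** A learner that returns a member of the class needs as many labels as BC, even when the recovery cost is $1$ (Theorem 2). Ensembles alone do not help either, so the gain requires both.

2. **Three policies recover the gain for deterministic experts.** Our algorithm Vote-Stagger attains the optimal trade-off for every odd $K$ (Theorem 1). With $K=3$ it matches Stagger up to a constant whenever the target is at most one expected mistake per episode.

3. **Stochastic experts follow a different law.** Our algorithm Root-Stagger divides the horizon term by $K^2$ (Theorem 3), and no combination rule does better (Theorem 4). The ensemble size needed to remove the horizon rises from about $\ln H$ to about $\sqrt H$.

The proofs treat the environment as an adaptive data analyst. An ensemble is a small sample of the plausible experts, and its actions leak which ones were sampled. Over a long episode, the environment can identify them and move to states where they are wrong. Our algorithms limit this leak, and our lower bounds exploit it in one fixed, known MDP.

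## 2 Preliminaries

**Basic notation.** Let $[n]=\{1,\dots,n\}$. For distributions $p,q$ on a finite set, $D_{\mathrm{TV}}(p,q)$ is the total variation distance and $D_{\mathrm H}^2(p,q)=\|\sqrt p-\sqrt q\|_2^2\in[0,2]$. We have $D_{\mathrm{TV}}\le D_{\mathrm H}$. Put $\Lambda=\ln(H/\alpha)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\Lambda$, and never hide $\ln B$.

**Episodic MDP and imitation error.** An MDP has a standard Borel state space, a finite action set $\mathcal A$, an initial distribution, a transition kernel and a horizon $H$. The learner is given a class $\mathcal B$ of at most $B$ stationary policies, where $B\ge2$, and $\mathcal B$ contains the expert $\pi^{\mathrm E}$. Rewards are not observed. Write $\mathcal H_h=(s_1,a_1,\dots,s_h)$. The error of a possibly history-dependent policy $\pi$ is

$$
\operatorname{err}(\pi)=\frac1H\,\mathbb E^\pi\sum_{h=1}^H D_{\mathrm{TV}}\big(\pi(\cdot\mid\mathcal H_h),\pi^{\mathrm E}(\cdot\mid s_h)\big).
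$$

For a deterministic expert, this is the expected fraction of steps at which $\pi$ makes a mistake.

Let $J$ denote the expected return. A reward is *$\mu$-recoverable* if the expert's action values satisfy $|Q_h(s,a)-Q_h(s,a')|\le\mu$ everywhere. The performance difference lemma [KL02] then gives

$$
J(\pi^{\mathrm E})-J(\pi)\le \mu H\operatorname{err}(\pi).\tag{1}
$$

For a deterministic expert, the reward $\mathbf 1\{a=\pi^{\mathrm E}(s)\}$ gives equality with $\mu=1$.

**Ensembles.** The following definition lets the learner combine its models in any black-box manner.

**Definition 1.** A *$K$-ensemble* consists of members $\pi^1,\dots,\pi^K\in\mathcal B$, not necessarily distinct, and a measurable rule $f$. It acts by

$$
a_h\sim f\big(s_{1:h-1},a_{1:h-1};\ \pi^1(\cdot\mid s_h),\dots,\pi^K(\cdot\mid s_h)\big).
$$

The rule may depend on the training data and on the entire past. It sees the *current* state only through the members. Without this restriction, the rule could itself be an arbitrary policy. Voting, averaging, taking medians, adding noise and switching between members are all covered.

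A *first-step mixture* samples a policy before the episode and keeps it throughout. We treat it as a randomized choice of output, which has the same expected return.

**Interactive protocol.** A query at $s$ costs one label and returns a fresh sample from $\pi^{\mathrm E}(\cdot\mid s)$. As in [LZ25], the learner runs episodes in an unknown MDP and queries visited states afterwards. Let $N_K^{\mathrm{sto}}(H,B,\alpha)$ be the least label budget with which some learner returns a $K$-ensemble $\hat\pi$ satisfying $\mathbb E\operatorname{err}(\hat\pi)\le\alpha$ on every instance. Define $N_K^{\mathrm{det}}$ in the same way for classes of deterministic policies.

Our lower bounds hold for *strong learners*, which know the dynamics and may query any state. A strong learner can generate an offline demonstration with $H$ queries, so hybrid learners are included.

**Known rates.** From $n$ demonstrations, log-loss BC reaches squared Hellinger distance $O(\ln B/n)$ to the expert's trajectory law [FBM24, Proposition 2.1]. This gives the offline upper bounds in the table, and Lemma 8 gives the offline lower bounds. For deterministic experts, Stagger has error $O(\ln B/N)$ with $N$ labels [LZ25]. Its output is a random $H$-ensemble in which member $h$ acts at step $h$.

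## 3 Deterministic Experts: Voting with State-wise Annotations

### 3.1 Vote-Stagger: Algorithm and Analysis

Fix $p\in(0,1/4]$. A state is *contested* for a set $W\subseteq\mathcal B$ if no action is chosen there by at least a $1-p$ fraction of $W$. To *filter $W$ at $s$* means to query $s$ and delete from $W$ the policies that disagree with the answer.

> **Algorithm 1: Vote-Stagger**
>
> **Input:** ensemble size $K=2j-1$, number of rounds $T$, threshold $p$. Set $V_1=\mathcal B$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $K$ members independently and uniformly from $V_t$. Let $\hat\pi_t$ be their plurality vote, with a fixed tie-breaking rule. Roll it out to obtain $s_{1:H}$.
> 2. *Sweep.* Set $W=V_t$. For $h=1,\dots,H$, filter $W$ at $s_h$ if $s_h$ is contested for the current $W$.
> 3. *Spot check.* Filter $W$ at $s_h$ for a uniformly random $h$. Set $V_{t+1}=W$.
>
> **Output:** $\hat\pi=\hat\pi_t$ for a uniformly random $t$.

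**Theorem 1.** *If $\mathcal B$ is deterministic, Vote-Stagger makes at most $T+(\ln B)/p$ queries, and*

$$
\mathbb E\operatorname{err}(\hat\pi)\le (K+2)\Big(\frac{\ln B}{T}+H(4p)^j\Big).
$$

*Consequently, for every odd $K$ and $\alpha\in(0,1]$,*

$$
N_K^{\mathrm{det}}\le\Big\lceil\frac{2(K+2)\ln B}{\alpha}\Big\rceil+24\Big(\frac H\alpha\Big)^{2/(K+1)}\ln B .
$$

Take $K=3$ and a target suboptimality $\epsilon\le\mu$. Then $\alpha=\epsilon/(\mu H)\le1/H$, so $\sqrt{H/\alpha}\le1/\alpha$. By (1), a stationary majority of three policies needs only $O(\mu H\ln B/\epsilon)$ labels. This is the rate of Stagger, with no logarithmic loss.

The idea is that a query at a contested state removes more than a $p$ fraction of the candidates, so such queries are few. At any other state, the sampled vote departs from the vote of all candidates with probability at most $(4p)^j$. If this never happens during an episode, the actions reveal nothing about the sample. The proof is in Appendix A.

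### 3.2 On the Necessity of Ensembles

**Theorem 2.** *Let $H\ge2$, $\alpha\le1/600$ and $B\ge H/\alpha$. For every odd $K$,*

$$
N_K^{\mathrm{det}}(H,B,\alpha)=\tilde\Theta\bigg(\Big(\frac1\alpha+\Big(\frac H\alpha\Big)^{2/(K+1)}\Big)\ln B\bigg).
$$

*The lower bound holds for strong learners and two actions.*

For $K=1$ and the $1$-recoverable reward $\mathbf 1\{a=\pi^{\mathrm E}(s)\}$, suboptimality $\epsilon=\alpha H$ requires $\tilde\Omega(H^2\ln B/\epsilon)$ labels. BC already attains this. The bound applies to every training method that returns a member of the class, including DAgger with any optimizer and any query strategy.

**The MDP construction.** At each step, most policies recommend a fresh random bit, and a small random set recommends its opposite. The ensemble sees its members split into two camps but cannot tell which camp is the dissenting one. If it favors the majority, it fails whenever $j$ members dissent together.

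The environment repeats each dissenting set several times and accuses the set that causes the most failures. Accused policies stop giving useful advice. Either the ensemble fails often, or it loses members until none remain. Only $O(K^2)$ policies behave unusually at any one state, so queries reveal little about the expert. Appendix B gives the proof.

## 4 Stochastic Experts: Averaging with State-wise Annotations

For stochastic experts, plausible policies can differ slightly at every state. Any combination of them then leaks a little information at every step, and the goal is to make this leak small.

### 4.1 Root-Stagger: Algorithm and Analysis

Fix an action $a_0$. For a nonnegative vector $g\in\mathbb R^{\mathcal A}$ with $\|g\|\le1$, define the distribution

$$
\Phi(g)(a)=\frac{g(a)^2+(1-\|g\|)^2\,\mathbf 1\{a=a_0\}}{\|g\|^2+(1-\|g\|)^2}.
$$

The *root-mean ensemble* of $\pi^1,\dots,\pi^K$ is the stationary policy that plays $\Phi\big(\frac1K\sum_i\sqrt{\pi^i(\cdot\mid s)}\big)$ at $s$. The term involving $a_0$ keeps the normalization stable when the members disagree strongly. For $K=1$ the ensemble is its single member.

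> **Algorithm 2: Root-Stagger**
>
> **Input:** ensemble size $K$, label budget $N$. Let $u_1$ be uniform on $\mathcal B$.
>
> **For** $t=1,\dots,N$:
> 1. Draw $K$ members independently from $u_t$ and roll out their root-mean ensemble $\hat\pi_t$.
> 2. Query the state $s^t$ at a uniformly random step, and receive $a^t$.
> 3. Set $u_{t+1}(\pi)\propto u_t(\pi)\sqrt{\pi(a^t\mid s^t)}$.
>
> **Output:** $\hat\pi=\hat\pi_t$ for a uniformly random $t$.

**Theorem 3.** *For every class containing the expert and every $K\ge1$, Root-Stagger satisfies*

$$
\mathbb E\operatorname{err}(\hat\pi)\le 7\sqrt{\frac{\ln B}{N}}+3260\,\frac{H\ln B}{K^2N}.
$$

*Hence $N_K^{\mathrm{sto}}=O\big((\alpha^{-2}+H/(K^2\alpha))\ln B\big)$. If $\mathcal B$ is deterministic and $K=1$, then $\mathbb E\operatorname{err}(\hat\pi)\le1152\,H\ln B/N$.*

The bounds do not depend on the numbers of states or actions. For deterministic classes and $K=1$, Algorithm 2 is Stagger with first-step mixing. Theorems 2 and 3 show that its label complexity is $\tilde\Theta(H\ln B/\alpha)$, which answers the question in [LZ25].

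The weight update controls the error of a *fresh* policy from $u_t$ on the ensemble's trajectories. We need the error of a *member*, which helped to generate those trajectories. Lemma 6 shows that the cumulative error of a member, truncated at order $K^2$, is at most six times that of a fresh policy in expectation. It extends the Symmetric Evaluation Lemma of [LZ25] and the comparison inequality of [LGK26], which concern $K=1$. The proof is in Appendix C.

### 4.2 On the Necessity of $\sqrt H$ Members

Call a learner *single-query* if, given budget $N$, it runs $N$ episodes and queries at most one visited state in each. Stagger and Root-Stagger are single-query learners.

**Theorem 4.** *Let $H\ge2$, $\alpha\le1/600$, $B\ge H/\alpha$ and $K\ge1$.*

*(a) Even for strong learners and two actions,*

$$
N_K^{\mathrm{sto}}(H,B,\alpha)=\tilde\Omega\Big(\Big(\frac1{\alpha^2}+\frac H{K^2}\Big)\ln B\Big).
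$$

*(b) Single-query learners need a budget of $\tilde\Omega\big((\alpha^{-2}+H/(K^2\alpha))\ln B\big)$.*

Up to logarithms, Root-Stagger is therefore optimal among all learners for fixed $\alpha$. Among single-query learners it is optimal in all four parameters.

**The MDP construction.** Each policy follows a common signal plus its own small perturbation. The environment correlates the ensemble's actions with each perturbation and disables a policy whose score grows too large. An ensemble that follows the signal must raise its members' scores. Perturbations of size about $K/\sqrt H$ expose all $K$ members within one episode. Identifying the expert through such perturbations takes about $H/K^2$ labels. Appendix D gives the proof.

## 5 Related Work

**Imitation learning with interactive annotations.** Our cost model and the one-query-per-round scheme come from [LZ25]. For trajectory-wise labels, that paper shows that first-step mixing matches BC when the expert is deterministic. Liu, Wei and Zimmert [LWZ26] treat stochastic experts that reveal their action probabilities. Lee, Gil and Kang [LGK26] treat sampled actions. These results use $H$ labels per episode.

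The comparison inequality of [LGK26, Theorem 3] is the closest predecessor of Lemma 6, and its proof also stops at a cumulative Hellinger threshold. The new feature here is that the threshold grows as $K^2$. The tempered update in Algorithm 2 is standard [Zha06] and is also used in [LGK26]. Other benefits of interaction arise from label noise [SLHB26] and from value realizability [VMH+26].

**Proper learning and ensembles.** Li and Zhang [LZ22] prove that proper online imitation learners can suffer linear regret when the expert is outside the class. Theorem 2 concerns the label complexity of the final policy under realizability. The same authors analyze ensembles under a covering-distribution assumption [LZ24].

In binary PAC learning, properness costs at most a logarithmic factor [BHMZ20], and a majority of three removes it in expectation [AHLZ24]. Here the corresponding gap is a factor of $H$. Sparse votes in online learning are studied in [HLM21], with sizes that depend on the class. Our sweep follows the query-by-committee idea [SOS92].

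**Adaptive data analysis and fingerprinting.** A sample of size $K$ can answer about $K^2$ adaptive queries [BNS+16, Bla23]. Interactive fingerprinting codes show that this is tight in the worst case [HU14, SU15]. Accusing users and cutting them off goes back to dynamic traitor tracing [FT01]. Appendix D uses Tardos's scoring idea [Tar08] and a Laplace version of the fingerprinting identity [DSS+15]. Our constructions must meet an additional requirement. The learner can query the expert at every tracing state, so all such states must be nearly uninformative about the expert.

## 6 Conclusion

In the worst case, the advantage of state-wise interaction over BC depends on the number of deployed policies. With one policy there is no advantage beyond logarithms. For deterministic experts, additional members lower the exponent of the horizon, and three already suffice at high accuracy. For stochastic experts, $K$ members divide the horizon term by $K^2$.

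**Limitations.** The lower bounds are worst-case over classes and concern black-box combinations of members. A class closed under voting, for example, needs no ensemble. Like Stagger, our algorithms maintain weights on the whole class, and we make no claim of computational efficiency. For even $K$, the deterministic rate is only bracketed by the neighboring odd values. For stochastic experts with unrestricted querying, a factor $1/\alpha$ remains between the bounds on the $H/K^2$ term.

## Appendix A. Proof for Vote-Stagger

**Number of queries.** The expert is never deleted, and each sweep query multiplies $|W|$ by less than $1-p$. So there are at most $(\ln B)/p$ sweep queries in total. There are $T$ spot checks.

**A reference episode.** Fix a round $t$, condition on $V_t$, and put $\Delta=\ln(|V_t|/|V_{t+1}|)$. Besides the members $\pi^1,\dots,\pi^K$, draw an independent policy $\pi^0$ uniformly from $V_t$. It is used only in the analysis.

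The reference episode performs the sweep while it runs. It starts with $W_0=V_t$ and acts as follows at step $h$.

- If $s_h$ is contested for $W_{h-1}$, it plays $b_h=\pi^{\mathrm E}(s_h)$ and sets $W_h=\{\pi\in W_{h-1}:\pi(s_h)=b_h\}$.
- Otherwise, it plays the action $b_h$ chosen by at least a $1-p$ fraction of $W_{h-1}$ and sets $W_h=W_{h-1}$.

This episode is independent of $\pi^0,\dots,\pi^K$. Couple the real episode to it by sharing the initial state and the transitions until their actions first differ.

On the reference episode, let $\tau$ be the first $h$ at which one of $\pi^0,\dots,\pi^K$ lies outside $W_h$, with $\tau=\infty$ if there is none. Let $F$ be the event that, at some uncontested step $h$, at least $j$ members lie in $W_{h-1}$ and disagree with $b_h$. Given the reference episode, each member does so at a given uncontested step with probability at most $p$, independently of the others. Therefore

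$$
\mathbb P(F)\le H\binom Kj p^j\le H(4p)^j .
$$

Outside $F$, the vote equals $b_h$ at every step $h<\tau$. Indeed, all members play $b_h$ at a contested step, and at least $j$ of the $2j-1$ members do so at an uncontested step. Hence the two episodes share their states through step $\min(\tau,H)$, and the real sweep computes the same sets $W_h$ through that step.

**Exchangeability.** The policies $\pi^0,\dots,\pi^K$ are exchangeable given the reference episode, so

$$
\mathbb P(\tau\le H)\le(K+1)\,\mathbb P(\tau\le H,\ \pi^0\notin W_\tau)\le(K+1)\big(\mathbb P(F)+\mathbb P(\pi^0\notin V_{t+1})\big).
$$

The real round does not involve $\pi^0$. Thus $\mathbb P(\pi^0\notin V_{t+1})=\mathbb E[1-e^{-\Delta}]\le\mathbb E\Delta$.

**Mistakes.** On $G=F^c\cap\{\tau=\infty\}$ the episodes coincide, and every mistake occurs at an uncontested step. If the spot check lands on such a mistake, then $|V_{t+1}|\le p|V_t|$, so $\Delta\ge1$. The spot check is uniform, and hence

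$$
\tfrac1H\,\mathbb E\big[\mathbf 1_G\cdot\#\text{mistakes}\big]\le\mathbb P(\Delta\ge1)\le\mathbb E\Delta .
$$

Adding $\mathbb P(G^c)\le\mathbb P(F)+\mathbb P(\tau\le H)$ gives

$$
\mathbb E\operatorname{err}(\hat\pi_t)\le(K+2)\big(\mathbb E\Delta+H(4p)^j\big).
$$

The values of $\Delta$ sum to at most $\ln B$ over all rounds, which proves the error bound.

Finally, take $T=\lceil2(K+2)\ln B/\alpha\rceil$ and $p=\frac14\big(\alpha/(2(K+2)H)\big)^{1/j}$. The error is then at most $\alpha$. Since $2(K+2)=4j+2\le6^j$, we have $1/p\le24(H/\alpha)^{1/j}$. This proves Theorem 1. ∎

## Appendix B. Proof for Theorem 2

### B.1 Preliminaries: hard instances and direct sums

An *instance* consists of an MDP, a list of candidate experts and a loss. The loss is either $\operatorname{err}$ or $(J(\pi^{\mathrm E})-J(\pi))/H$ for a reward that may depend on the expert. The dynamics never depend on the expert.

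Draw the expert uniformly from the list. The instance is *$(q,\alpha)$-hard* if every strong learner that returns a $K$-ensemble and makes at most $q$ queries in expectation has expected loss greater than $\alpha$.

**Lemma 1 (Direct sum).** *If an instance with $2\le n\le B$ policies is $(q,\alpha)$-hard, then some instance with at most $B$ policies is $\big(q\frac{\ln B}{2\ln n},\alpha\big)$-hard. The same holds for unrestricted outputs.*

*Proof.* Take $k=\lfloor\ln B/\ln n\rfloor$ disjoint copies, and start each episode in a uniformly random copy. A policy chooses one of the $n$ policies in each copy. The loss is the average of the losses in the copies.

Given a learner for this instance, plant the original problem in a uniformly random copy and simulate the others with independent uniform experts. The planted position is independent of all that the learner sees. So a $1/k$ fraction of its expected queries falls there, and its expected loss there equals its overall expected loss. A $K$-ensemble restricted to a copy is a $K$-ensemble. The new instance is therefore $(kq,\alpha)$-hard, and $k\ge\ln B/(2\ln n)$. ∎

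**Lemma 2 (Uninformative queries).** *Suppose there are $n$ deterministic candidates, and at every state all but at most $b$ of them play a default action. Suppose a learner makes at most $n/(16b)$ queries in expectation. Then, with probability at least $2/3$ over its internal randomness, there is a set $\Gamma$ of at most $n/4$ candidates such that the output is the same for all experts outside $\Gamma$.*

*Proof.* Fix the internal randomness, and answer up to $q_0=\lfloor n/(4b)\rfloor$ queries with default actions. Let $\Gamma$ be the set of candidates contradicted by these answers, so $|\Gamma|\le n/4$. Every expert outside $\Gamma$ produces the same answers.

If the learner asks for a further query, it makes at least $n/(4b)$ queries for at least $3/4$ of the experts. By the bound on expected queries, this case has probability at most $1/3$. Otherwise the learner has stopped, and its output is common to all experts outside $\Gamma$. ∎

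### B.2 The tracing MDP

Let $K=2j-1$, $L=\lceil1000\ln(20H)\rceil$ and $M=4\lfloor H/(16KL)\rfloor$. Suppose that the number $n$ of policies satisfies

$$
n\ge40K^2,\qquad M\ge24\,n^{j-1}.\tag{2}
$$

In particular $M>0$, so $H/8\le KML\le H/4$. The actions are $0$ and $1$.

- **Stages.** An episode has $4K$ stages of $ML$ steps each. Any remaining steps are spent in an absorbing state where all policies play $0$.
- **Start of a stage.** The environment draws a *pool* $U_1,\dots,U_M$ of independent uniform $K$-element subsets of $[n]$, and sets counters $c_1,\dots,c_M$ to zero. It also keeps an *accused set* $D$, which is empty at the start of the episode.
- **One step.** It draws a uniform index $I\in[M]$ and a uniform bit $y$. Policy $\pi_i$ plays $0$ if $i\in D$, plays $1-y$ if $i\in U_I\setminus D$, and plays $y$ otherwise. The step is a *miss* if the action taken differs from $y$. A miss increments $c_I$.
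- **End of a stage.** The set $U_r$ with the largest counter is added to $D$, with ties broken by index.

The state records the clock, $D$, the pool, the counters, $I$ and $y$. The state space contains only reachable states. At each of them, at most $4K^2$ policies deviate from the default action $y$.

**Lemma 3.** *Under (2), every $K$-ensemble has at least $\beta H/192$ misses in expectation, where $\beta=\min\{1,M/(8n^j)\}$.*

*Proof.* Fix a stage and condition on the history before it. Let $A$ be the set of indices of unaccused members. Call $U\cap A$ the *trace* of a set $U$.

*Step 1: the counters concentrate.* Condition also on the pool. For $G\subseteq A$, let $e_t(G)$ be the probability of a miss at step $t$ of the stage, given the past, when $U_I$ has trace $G$. The pairs $(G,y)$ and $(A\setminus G,1-y)$ produce the same member outputs. By Definition 1,

$$
e_t(G)+e_t(A\setminus G)=1.\tag{3}
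$$

Let $\bar e(G)=\frac1{ML}\sum_te_t(G)$. Then $c_r-L\,\bar e(U_r\cap A)$ is a sum of $ML$ martingale differences. Each is bounded by $1$ and has conditional variance at most $1/M$. By Lemma 10 and a union bound,

$$
\big|c_r-L\,\bar e(U_r\cap A)\big|\le L/20\quad\text{for all }r\tag{4}
$$

with probability at least $1-2Me^{-L/814}\ge0.9$, whatever the pool is.

*Step 2: the pool contains complementary traces.* For every $G\subseteq A$, a uniform $K$-element set $U$ satisfies

$$
\mathbb P(U\cap A=G)\ge n^{-|G|}\Big(1-\frac{K^2}{n-K}\Big)\ge\tfrac12n^{-|G|}.
$$

Fix $G\subseteq A$ with $|G|=\lfloor|A|/2\rfloor\le j-1$. Then $|A\setminus G|\le j$, and $|A\setminus G|\le j-1$ when $|A|<K$. Consider three independent events.

1. Some set in the first quarter of the pool has trace $G$. By (2), this has probability at least $1-e^{-3}\ge0.95$.
2. Some set in the second quarter has trace $A\setminus G$. This has probability at least $1-e^{-M/(8n^j)}\ge\beta/2$, and at least $0.95$ when $|A|<K$.
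3. At least $M/4$ sets in the last half have empty trace. Each set meets $A$ with probability at most $K^2/n\le1/40$. By Markov's inequality, the event has probability at least $0.95$.

Call the stage *good* if these three events and (4) hold. Given the past, a stage is good with probability at least $\beta/4$. If $|A|<K$, it is good with probability at least $1/2$.

*Step 3: a good stage removes a member or causes many misses.* By (3), one of $G$ and $A\setminus G$ has $\bar e\ge1/2$. By (4), the largest counter is at least $0.45L$, so the trace of the newly accused set has $\bar e\ge0.4$.

If this trace is nonempty, then $A$ shrinks. Otherwise $\bar e(\emptyset)\ge0.4$, and each of at least $M/4$ sets with empty trace has a counter of at least $0.35L$. The stage then contains at least $ML/12$ misses. Call a stage with this many misses *costly*.

*Step 4: counting stages.* Let $Y$ be the number of costly stages. Let $Y_1$ and $Y_2$ count the good stages among the first $2K$ and the last $2K$. Let $\mathcal E$ be the event that $|A|<K$ after the first $2K$ stages.

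The set $A$ shrinks at most $K$ times. Outside $\mathcal E$, it does not shrink during the first half. Step 3 therefore gives

$$
Y\ge Y_1+\mathbf 1_{\mathcal E}\,(Y_2-K).
$$

By Step 2, $\mathbb EY_1\ge K\beta/2$ and $\mathbb E[\mathbf 1_{\mathcal E}(Y_2-K)]\ge0$. The expected number of misses is thus at least $\frac{K\beta}2\cdot\frac{ML}{12}\ge\beta H/192$. ∎

**Lemma 4.** *Under (2), every strong learner that returns a $K$-ensemble and makes at most $n/(64K^2)$ queries in expectation has expected error at least $\beta/576$.*

*Proof.* Apply Lemma 2 with $b=4K^2$. With probability at least $2/3$, one ensemble is returned for all experts outside a set $\Gamma$ of size at most $n/4$. Its trajectory law does not depend on the expert.

At each of its misses, at least $n-n/4-4K^2\ge n/2$ candidates lie outside $\Gamma$ and play $y$. The miss is a mistake for all of them. By Lemma 3, the expected error is at least $\frac23\cdot\frac12\cdot\frac\beta{192}$. ∎

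### B.3 Proof of Theorem 2

For the upper bound, apply Theorem 1 with $\min\{K,2\lceil\Lambda\rceil-1\}$ members. Note that $(H/\alpha)^{1/j}\le e$ once $j\ge\Lambda$.

For the lower bound, Lemma 8(a) supplies $\tilde\Omega(\ln B/\alpha)$. This already suffices whenever $(H/\alpha)^{1/j}=\tilde O(1/\alpha)$. We may therefore assume that $K\le2\Lambda$ and $H\ge16KL$. Set

$$
n=\Big\lfloor\Big(\frac M{4800\,\alpha}\Big)^{1/j}\Big\rfloor\le\frac H\alpha\le B .
$$

Since $M\ge H/(8KL)$, we have $(H/\alpha)^{1/j}\le38400\,KL\,(n+1)=\tilde O(n+1)$. If $n<\max\{40K^2,1/\alpha\}$, Lemma 8(a) again suffices.

Otherwise $M\ge4800\,\alpha n^j\ge24n^{j-1}$, so (2) holds. Also $\beta\ge600\alpha$. By Lemma 4, the tracing MDP is $(n/(64K^2),\alpha)$-hard. Lemma 1 then gives a lower bound of

$$
\frac{n\ln B}{128K^2\Lambda}=\tilde\Omega\big((H/\alpha)^{1/j}\ln B\big).\qquad∎
$$

## Appendix C. Proof for Root-Stagger

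**Lemma 5 (Stability).** *For nonnegative vectors $g,g'$ of norm at most $1$, $D_{\mathrm H}^2(\Phi(g),\Phi(g'))\le4\|g-g'\|^2$. Also $\Phi(\sqrt q)=q$ for every distribution $q$.*

*Proof.* Let $v=(g,1-\|g\|)$ and $v'=(g',1-\|g'\|)$. Both have squared norm at least $1/2$, and $\|v-v'\|^2\le2\|g-g'\|^2$. Their normalizations $\hat v,\hat v'$ satisfy

$$
\|v-v'\|^2=(\|v\|-\|v'\|)^2+\|v\|\|v'\|\,\|\hat v-\hat v'\|^2 .
$$

Hence $\|\hat v-\hat v'\|^2\le4\|g-g'\|^2$. The squared coordinates of $\hat v$ form a distribution, and $\Phi(g)$ is obtained by merging its last coordinate with $a_0$. Merging does not increase Hellinger distance. The second claim is immediate. ∎

**Lemma 6 (Symmetric evaluation for ensembles).** *Let $\pi^0,\dots,\pi^K$ be i.i.d. from any distribution on $\mathcal B$. Run the root-mean ensemble of $\pi^1,\dots,\pi^K$, and put*

$$
d_h^i=D_{\mathrm H}^2\big(\pi^i(\cdot\mid s_h),\pi^{\mathrm E}(\cdot\mid s_h)\big),\qquad X_i=\sum_{h=1}^Hd_h^i,\qquad\lambda=\frac{K^2}{96}.
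$$

*Then $\mathbb E\min\{X_1,\lambda\}\le6\,\mathbb EX_0$.*

*Proof.* Let $\tau$ be the first $h$ with $\sum_{t\le h}(d_t^0+d_t^1)>\lambda$, or $H+1$ if there is none. Set $w_h=1$ for $h<\tau$ and $w_h=0$ for $h>\tau$. If $\tau\le H$, choose $w_\tau\in[0,1)$ so that $\sum_hw_h(d_h^0+d_h^1)=\lambda$.

For $i\in\{0,1\}$, define $Z_i=\lambda^{-1}\sum_hw_hd_h^i$. These variables depend on the episode only through the states up to step $\min(\tau,H)$, and

$$
Z_0+Z_1=\min\{1,(X_0+X_1)/\lambda\},\qquad\lambda Z_0\le X_0.\tag{5}
$$

Condition on the policies. Let $\nu$ be the ensemble, and let $\nu'$ be the ensemble with $\pi^0$ in place of $\pi^1$. By Lemma 5 and the triangle inequality,

$$
D_{\mathrm H}^2\big(\nu(\cdot\mid s_h),\nu'(\cdot\mid s_h)\big)\le\frac8{K^2}(d_h^0+d_h^1).
$$

Let $\nu''$ follow $\nu'$ at steps $h<\tau$ and $\nu$ from step $\tau$ on. This is a valid policy, because $s_{1:h}$ determines whether $h<\tau$. The law of $Z_1$ is the same under $\nu''$ and $\nu'$. Lemma 9, applied to $\nu$ and $\nu''$, gives

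$$
\mathbb E^\nu Z_1\le2\,\mathbb E^{\nu'}Z_1+\frac{48\lambda}{K^2}\,\mathbb E^\nu[Z_0+Z_1].
$$

Now average over the policies. Swapping $\pi^0$ and $\pi^1$ leaves the weights $w_h$ unchanged, exchanges $\nu$ with $\nu'$, and exchanges $Z_0$ with $Z_1$. So the average of $\mathbb E^{\nu'}Z_1$ is $\mathbb EZ_0$. Since $48\lambda/K^2=1/2$, we obtain $\mathbb EZ_1\le5\,\mathbb EZ_0$. By (5),

$$
\mathbb E\min\{X_1,\lambda\}\le\lambda\,\mathbb E[Z_0+Z_1]\le6\lambda\,\mathbb EZ_0\le6\,\mathbb EX_0.\qquad∎
$$

**Proof of Theorem 3.** Condition on $u_t$, draw the policies of Lemma 6 from $u_t$, and put $\eta_t=\mathbb EX_0/H$. By Lemma 5, the total variation distance between the ensemble and the expert at $s_h$ is at most $\frac2K\sum_{i=1}^K\sqrt{d_h^i}$. Symmetry and Cauchy–Schwarz give $\mathbb E\operatorname{err}(\hat\pi_t)\le2\,\mathbb E\sqrt{X_1/H}$. Since $X_1\le2H$,

$$
\sqrt{X_1/H}\le\sqrt{\min\{X_1,\lambda\}/H}+\sqrt2\,\min\{X_1,\lambda\}/\lambda .
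$$

Lemma 6 and Jensen's inequality now give

$$
\mathbb E[\operatorname{err}(\hat\pi_t)\mid u_t]\le2\sqrt{6\eta_t}+1630\,H\eta_t/K^2.\tag{6}
$$

It remains to bound the $\eta_t$. By $-\ln x\ge1-x$,

$$
\ln\frac{u_{t+1}(\pi^{\mathrm E})}{u_t(\pi^{\mathrm E})}\ge1-\sum_\pi u_t(\pi)\sqrt{\frac{\pi(a^t\mid s^t)}{\pi^{\mathrm E}(a^t\mid s^t)}} .
$$

The expectation of the right side over $a^t$ is $\frac12\sum_\pi u_t(\pi)D_{\mathrm H}^2(\pi(\cdot\mid s^t),\pi^{\mathrm E}(\cdot\mid s^t))$. Its further expectation over $s^t$ is $\eta_t/2$. Telescoping gives $\sum_t\mathbb E\eta_t\le2\ln B$. Averaging (6) over $t$ and applying Jensen's inequality proves the main bound.

If $\mathcal B$ is deterministic and $K=1$, then $\min\{X_1,\lambda\}=\frac1{96}\mathbf 1\{\text{a mistake occurs}\}$. By Lemma 6, round $t$ contains a mistake with probability at most $576H\eta_t$. Averaging gives $1152\,H\ln B/N$. ∎

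## Appendix D. Proof for Theorem 4

### D.1 The fingerprinting MDP

Set

$$
\zeta=\big\lceil\sqrt{2H\ln(200H)}\big\rceil,\qquad L=\ln(200H^2),\qquad\gamma=100K\zeta/H .
$$

Assume for now that $\gamma\le1/100$. Then $K/H\le10^{-4}$. Since $\zeta^2\ge H$, we also have $K/H\le\gamma^2$.

There are $H$ policies, and the actions are $\pm1$. We specify policy $\pi_i$ by its mean action $m_i(s)$. Let $\psi(x)=\frac12\max\{-1,\min\{1,x\}\}$.

- **States.** A state contains the clock, scores $z\in\mathbb Z^H$, a signal $\theta\in\mathbb R$ and perturbations $\xi\in\mathbb R^H$. The scores start at zero. At every step, $\theta,\xi_1,\dots,\xi_H$ are drawn afresh and independently with density $\frac12e^{-|x|}$. Index $i$ is *accused* if $z_i=\zeta$.
- **Policies.** If $i$ is unaccused, $m_i(s)=\psi(\theta+\gamma\xi_i)$. Otherwise $m_i(s)=0$.
- **Transitions.** After action $a$, every unaccused score changes by $a\operatorname{sgn}\xi_i$. Accused scores stay fixed.
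- **Truncation.** A state with more than $K$ accused indices, or with $\|\xi\|_\infty>L$, is replaced by an absorbing state $\bot$. All policies have mean $0$ at $\bot$.
- **Reward.** For expert $\pi_i$, the reward is $\frac12+\frac13(a-m_i(s))\operatorname{sgn}\theta\in[0,1]$, and it is $\frac12$ at $\bot$.

The expert's expected reward is $1/2$ at every state, so the reward is $1$-recoverable. We use the loss

$$
\operatorname{gap}_i(\pi)=\tfrac12-J(\pi)/H\in[-\tfrac12,\tfrac12].
$$

By (1), it is at most $\operatorname{err}(\pi)$.

**Lemma 7.** *Suppose $\gamma\le1/100$.*

*(a) Every $K$-ensemble $\pi$ that does not have $\pi_i$ as a member satisfies $\operatorname{gap}_i(\pi)\ge1/12$.*

*(b) The instance is $(q,1/20)$-hard for $q=10^{-6}/(\gamma L)^2=\Omega\big(H/(K^2\ln^3H)\big)$.*

*Proof of (a).* We first analyze the process without truncation, extending the ensemble's rule arbitrarily to the additional histories.

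Condition on the states and actions before step $h$, and let $A$ be the set of indices of unaccused members. By Definition 1, the mean of $a_h$ given the current state is a bounded function $F(x)$ of $x=(\theta+\gamma\xi_l)_{l\in A}$.

Adding $\gamma t$ to $\theta$ and subtracting $t$ from each $\xi_l$ leaves $x$ unchanged. Hence

$$
\int F(x)\,e^{-|\theta-\gamma t|}\prod_{l\in A}e^{-|\xi_l+t|}\,d\theta\,d\xi_A
$$

does not depend on $t$. The exponent is Lipschitz in $t$, so dominated convergence allows differentiation at $t=0$. This gives

$$
\gamma\,\mathbb E[F(x)\operatorname{sgn}\theta]=\sum_{l\in A}\mathbb E[F(x)\operatorname{sgn}\xi_l].
$$

The right side is the expected increase in the members' total score. No score exceeds $\zeta$, so summing over the steps yields

$$
\frac1H\,\mathbb E\sum_ha_h\operatorname{sgn}\theta_h\le\frac{K\zeta}{\gamma H}=0.01.\tag{7}
$$

For a non-member $l$, the perturbation $\xi_l$ is independent of the action given the past. Its score is thus a simple random walk stopped at $\zeta$. By Hoeffding's maximal inequality, it is accused with probability at most $e^{-\zeta^2/(2H)}\le1/(200H)$. With probability at least $0.995$, no non-member is ever accused.

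The function $\psi$ is $\frac12$-Lipschitz, and $\mathbb E|\xi_i|=1$. While $i$ is unaccused, the conditional mean of $m_i(s_h)\operatorname{sgn}\theta_h$ is therefore at least

$$
\mathbb E|\psi(\theta)|-\gamma/2=\tfrac12(1-e^{-1})-\gamma/2\ge0.311 .
$$

It is zero once $i$ is accused. Together with (7), this shows that the gap without truncation is at least $\frac13(0.311\cdot0.995-0.01)\ge0.099$.

Truncation requires an accused non-member or a perturbation larger than $L$ in absolute value. It therefore occurs with probability at most $1/200+H^2e^{-L}=0.01$. The two processes can be coupled to agree otherwise, so the true gap is at least $0.089\ge1/12$.

*Proof of (b).* Consider a learner with at most $q$ expected queries. Stop it if it tries to exceed $100q$ queries, and return an arbitrary ensemble in that case. By Markov's inequality, this changes its expected gap by at most $0.01$.

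Let $\pi_0$ be an auxiliary expert with mean $m_0=\psi(\theta)$, and mean $0$ at $\bot$. Bounding KL divergence by $\chi^2$ divergence gives

$$
\mathrm{KL}\big(\pi_0(\cdot\mid s)\,\|\,\pi_i(\cdot\mid s)\big)\le\frac{(m_0-m_i)^2}{1-m_i^2}.
$$

This is at most $\gamma^2L^2/3$ for unaccused $i$ and at most $1/4$ for accused $i$. At every state, its average over $i$ is at most $\gamma^2L^2/3+K/(4H)\le\gamma^2L^2$.

Let $P$ be the joint law of the uniform expert index and the stopped learner's transcript, including its output. Let $P_0$ be the law in which the index is uniform but all queries are answered by $\pi_0$. By the chain rule, $\mathrm{KL}(P_0\|P)\le100q\gamma^2L^2=10^{-4}$. Pinsker's inequality gives $D_{\mathrm{TV}}(P_0,P)\le0.01$.

Under $P_0$ the output is independent of the index, so it contains the expert with probability at most $K/H\le10^{-4}$. By (a), the expected gap under $P_0$ is at least $0.083$. The original learner's expected gap is therefore at least $0.063>1/20$. ∎

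### D.2 Proof of Theorem 4

Lemma 8(b) supplies the term $\ln B/\alpha^2$ in both parts. If $\gamma>1/100$, then $H/K^2=O(\ln H)$, and this term already proves both claims. So assume $\gamma\le1/100$.

By Lemmas 7 and 1, there is a $(q',1/20)$-hard instance with at most $B$ policies, where

$$
q'=\Omega\Big(\frac{H\ln B}{K^2\ln^4H}\Big).
$$

This proves (a).

For (b), start each episode in this instance with probability $20\alpha$. Otherwise, start in an absorbing state where all policies agree and the reward is $1/2$. A single-query learner with budget $N$ makes at most $20\alpha N$ queries in the hard instance in expectation, and a strong learner can simulate it with just those queries. If $N\le q'/(20\alpha)$, its expected gap exceeds $20\alpha\cdot\frac1{20}=\alpha$. So does its expected error. ∎

## Appendix E. Auxiliary Results

The first lemma records standard lower bounds. The use of absorbing states follows [FBM24, Theorem 2.2].

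**Lemma 8.** *Let $H\ge2$, $\alpha\le1/600$ and $B\ge H/\alpha$, and allow arbitrary output policies. To reach expected error $\alpha$:*

*(a) for deterministic classes, strong learners need $\tilde\Omega(\ln B/\alpha)$ labels, and offline learners need $\tilde\Omega(H\ln B/\alpha)$ labels;*

*(b) for stochastic classes, strong learners need $\Omega(\ln B/\alpha^2)$ labels.*

*Proof.* (a) Take $n=\lfloor1/(4\alpha)\rfloor$ absorbing states with a uniform start, and let $\pi_i(s)=\mathbf 1\{s=i\}$. Apply Lemma 2 with $b=1$. With probability at least $3/4$, the state lies outside $\Gamma$. At such a state, each action is a mistake for at least one expert outside $\Gamma$. A learner with at most $n/16$ expected queries thus has error at least $\frac23\cdot\frac34\cdot\frac1n>\alpha$.

Now apply Lemma 1. In the resulting instance, a demonstration costs $H$ labels and can be simulated with one query.

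(b) Take one state and two policies that play action $1$ with probabilities $\frac12\pm4\alpha$. The errors of any output against these two experts sum to at least $8\alpha$. The average error is therefore at least $4\alpha(1-D_{\mathrm{TV}}(P_+,P_-))$, where $P_\pm$ are the transcript laws.

With $q$ expected queries, the chain rule gives $\mathrm{KL}(P_+\|P_-)=O(q\alpha^2)$. For $q=c/\alpha^2$ with a small constant $c>0$, Pinsker's inequality shows that the error is at least $2\alpha$. Apply Lemma 1 with $n=2$. ∎

Up to constants, the next lemma follows from subadditivity of the squared Hellinger distance (see [FHQR24]). We include a direct proof.

**Lemma 9 (Change of policy).** *For any policies $\nu,\nu'$ and any function $Z\in[0,1]$ of the trajectory,*

$$
\mathbb E^\nu Z\le2\,\mathbb E^{\nu'}Z+6\,\mathbb E^\nu\sum_{h=1}^HD_{\mathrm H}^2\big(\nu(\cdot\mid\mathcal H_h),\nu'(\cdot\mid\mathcal H_h)\big).
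$$

*Proof.* For a partial trajectory, let $x$ be the expected value of $Z$ when $\nu'$ completes it. We track $\phi(x)=x-x^2/2$ along an episode of $\nu$. By concavity, drawing a state does not increase its expectation.

Consider an action step. Let $p$ and $q$ be the action distributions of $\nu$ and $\nu'$, and put $D=D_{\mathrm H}(p,q)$. Action $a$ changes $x$ by some $\delta(a)\in[-1,1]$, where $\mathbb E_q\delta=0$. Put $v=(\mathbb E_p\delta^2)^{1/2}$. The identity

$$
p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2
$$

and Cauchy–Schwarz give $|\mathbb E_p\delta|\le2Dv+D^2$. Hence

$$
\mathbb E_p\phi(x+\delta)-\phi(x)=(1-x)\,\mathbb E_p\delta-\tfrac12v^2\le2Dv-\tfrac12v^2+D^2\le3D^2 .
$$

Sum over the steps, and use $x/2\le\phi(x)\le x$ on $[0,1]$. ∎

**Lemma 10 (Freedman [Fre75]).** *Let $S$ be a finite sum of martingale differences, each bounded in absolute value by $1$, whose conditional variances sum to at most $v$ almost surely. Then, for every $x>0$,*

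$$
\mathbb P(|S|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2x/3}\Big).
$$
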